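\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ens}{\mathcal E}
\newcommand{\risk}{\mathcal V}
\newcommand{\one}{\mathbf 1}
\newcommand{\zero}{\mathbf 0}
\newcommand{\bz}{\mathbf z}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{How Many Clusterings Does\\ Randomized Graph Cluster Randomization Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomized graph cluster randomization estimates the global average treatment effect by mixing over clusterings of an interference graph. For a single clustering, the known bounds on the Horvitz--Thompson (HT) variance are exponential in the maximum degree $d$ or the restricted growth coefficient $\kappa$. For a mixture over all outputs of a suitable randomized algorithm they are polynomial. In practice only a limited number $K$ of clusterings is computed. We study how large $K$ must be for the HT estimator with full-neighborhood exposure, on worst-case graphs with a large number $n$ of nodes, when the responses are bounded and are fixed before the clusterings are drawn.

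Suppose clusters are treated independently with a fixed probability $p\le 1/2$. Up to factors polynomial in $d$, the best achievable variance is then $p^{-(1\pm\eps)\Phi}/n$, where $\Phi=d-K+K(1-1/K)^d$. Polynomial variance therefore takes order $d^2/\log d$ clusterings, however they are chosen and weighted. In terms of growth, the optimal exponent is $\kappa^2/K$ up to a factor $O(\log d)$, where the earlier exponent for $K=1$ on general graphs was $\kappa^6$. If the clusterings are independent draws from one algorithm, there is a sharp threshold at $K=\kappa^2\ln(1/p)$. Above it a simple algorithm has polynomial variance. A constant factor below it, every algorithm has exponential variance on some graph.

Under complete randomization with $p=1/2$ the answer changes: $d^{1+\eps}$ clusterings suffice and order $d/\log d$ are necessary. This saving is possible only with very large clusters.
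\end{abstract}

\tableofcontents

\section{Introduction}

In an experiment with network interference, the response $Y_i(\bz)$ of unit $i$ to an assignment $\bz\in\{0,1\}^n$ depends on the treatments of its neighbors as well as its own. The global average treatment effect (GATE) is
\[
\tau=\frac1n\sum_{i=1}^n\bigl(Y_i(\one)-Y_i(\zero)\bigr).
\]
A unit reveals one of its two terms only when its whole neighborhood is assigned to the same arm. The Horvitz--Thompson (HT) estimator divides each revealed term by the probability of this event \cite{ArS}, so small probabilities lead to large variances.

Graph cluster randomization (GCR), due to Ugander, Karrer, Backstrom and Kleinberg \cite{UKBK}, raises these probabilities by treating whole clusters, each with probability $p$. For maximum degree $d$ and restricted growth coefficient $\kappa$, its variance is $O(d\kappa^5p^{-\kappa^6}/n)$; see \cite[Table~1]{UY}. (For regular graphs the exponent is $\kappa^3$.) Ugander and Yin \cite{UY} proposed randomized graph cluster randomization (RGCR), in which the clustering is itself random. For their 1-hop-max algorithm they proved the polynomial bound $O(d^2\kappa^4/n)$.

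That bound uses exposure probabilities averaged over every output of the algorithm. What an experimenter computes is an average over $K$ clusterings. The number $K$ appears three times in \cite{UY}: in the proposal to mix $K$ black-box clusterings, in the Monte Carlo estimate of the exposure probabilities, and in a simulation where the variance falls by dozens of orders of magnitude as $K$ goes from $1$ to $10^6$. The variance theory there covers only $K=1$ and $K=\infty$. It leaves open whether a few well-chosen clusterings could deliver the whole gain.

We show that they cannot, and we find the trade-off. The results concern bounded responses, worst-case graphs with many nodes, and the HT estimator unless stated otherwise. When the $K$ clusterings are random, the responses are fixed first and the variance is averaged over the draw.

\xhdr{A birthday law}
Let
\begin{equation}\label{eq:Phi}
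\Phi=\Phi(d,K)=d-K+K(1-1/K)^d .
\end{equation}
This is the expected number of people, out of $d$, whose birthday repeats that of an earlier person in a year of $K$ days. When clusters are treated independently with probability $p\le1/2$, the best variance obtainable from $K$ clusterings is $p^{-(1\pm\eps)\Phi}/n$, up to factors polynomial in $d$ (Theorem~\ref{thm:degree}). The lower bound allows any mixture weights and clusters of any size or shape.

For $K=o(d)$ we have $\Phi\sim d$, the exponent of node-level randomization. For $K=d$ we have $\Phi\sim d/e$, and for $K\gg d$ we have $\Phi\sim d^2/(2K)$. The variance becomes polynomial only when $K$ reaches order $d^2/\log d$.

\xhdr{Restricted growth}
In terms of $\kappa$, the optimal exponent under independent randomization lies between constant multiples of $\kappa^2/K$ and $\kappa^2(\log d)/K$ (Theorem~\ref{thm:growth}). For $K=1$ this lowers the power of $\kappa$ in the GCR exponent from six to two, at the cost of a logarithm, and shows that two cannot be improved.

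\xhdr{A sharp threshold for sampled clusterings}
Suppose further that the clusterings are independent draws from one algorithm, as in the simulation of \cite{UY}. With 1-hop-max, $(d^2+1)\ln(1/p)$ draws give polynomial variance. With $(1-\eps)d^2\ln(1/p)$ draws, \emph{every} algorithm has variance $e^{\Omega(d)}/n$ on a certain graph (Theorem~\ref{thm:iid}). In this respect 1-hop-max is optimal, including the leading constant. In terms of growth the threshold is $\kappa^2\ln(1/p)$, whatever the degree, and a radius-two variant attains it.

\xhdr{A blessing of large clusters}
Under complete randomization, where clusters are paired by size and $p=1/2$, we show that $d^{1+\eps}$ clusterings suffice for polynomial variance and that order $d/\log d$ are necessary (Theorem~\ref{thm:complete}). Each clustering in our construction has only $O(\log d)$ clusters, however large the graph. Very large clusters are unavoidable here, since without them the birthday lower bound returns (Theorem~\ref{thm:small}). This is a counterpoint to the curse of large clusters described in \cite{UY}.

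\xhdr{Earlier work on network experiments}
Kandiros, Pipis, Daskalakis and Harshaw \cite{KPDH} obtain variance $O(\lambda/n)$, where $\lambda\le d^2+1$ is the largest eigenvalue of the two-hop graph, using a different design and a modified estimator. They also give a graph on which weighted 1-hop-max performs worse. Kandiros, Harshaw and S\"avje \cite{KHS} and Karwa and Airoldi \cite{KA} prove minimax lower bounds. Since these hold for all designs, they cannot exceed order $d^2/n$ and do not reach the regime studied here.

An exponential lower bound for node-level randomization appears in \cite{UKBK}. The exponential cost of a clustering that splits many neighborhoods is noted in \cite{UY,KAR}. Monte Carlo inclusion probabilities were studied in survey sampling by Fattorini \cite{Fat}, and \cite{UY} bounds their relative error for RGCR. We know of no earlier lower bound that applies to every mixture of $K$ clusterings.

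\xhdr{Graph decompositions}
The case $K=1$ is close to the theory of sparse partitions, in which each small ball must meet few clusters of bounded diameter \cite{JLNRS,Fil}. Locally tree-like graphs are a classical source of lower bounds for decompositions \cite{LS}. Our upper bounds use the random priorities of \cite{CKR}, and the local lemma was used to select a small family of partitions in \cite{GKL}. The statistical problem adds two difficulties. The lower bounds cannot assume that clusters are small or connected. The upper bounds must control the correlation that the choice of one clustering creates across the whole graph.

\xhdr{Paper roadmap}
Section~\ref{sec:prelim} defines finite mixtures. Section~\ref{sec:ind} treats independent randomization and Section~\ref{sec:com} treats complete randomization. Section~\ref{sec:conc} lists open questions. The longer proofs are in Appendix~\ref{app:proofs}.

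\section{Preliminaries}\label{sec:prelim}

\subsection{Graphs and constants}

Let $G$ be a graph on $n$ nodes with degrees at most $d$, where $d\ge2$. Let $B_r(i)$ be the set of nodes within distance $r$ of $i$, so that $|B_r(i)|\le d^{r+1}$. We say that $G$ has \emph{growth at most} $\kappa$ if $|B_{r+1}(i)|\le\kappa|B_r(i)|$ for all $i$ and all $r\ge1$. In that case $|B_r(i)|\le(d+1)\kappa^{r-1}$. The growth is always at most $d$.

We fix $p\in(0,1/2]$ and $\eps\in(0,1)$. The letters $C$ and $c$ denote positive constants that depend only on $p$ and $\eps$ and may change from line to line.

For an integer $b\ge2$ and $\rho\in(0,1]$, define
\[
\phi_b(\rho)=\sum_{j=0}^{b-1}\bigl(1-(1-\rho)^j\bigr)=b-\frac{1-(1-\rho)^b}{\rho},\qquad \phi_b(0)=0 .
\]
Then $\Phi=\phi_d(1/K)$ and $\phi_2(\rho)=\rho$. The function $\phi_b$ is increasing and concave. Since $j\rho/(1+j\rho)\le1-(1-\rho)^j\le j\rho$,
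\begin{equation}\label{eq:phi}
\binom b2\frac{\rho}{1+b\rho}\le\phi_b(\rho)\le\min\Bigl\{b,\binom b2\rho\Bigr\}.
\end{equation}

\subsection{RGCR with finitely many clusterings}

Each response $Y_i(\bz)$ lies in $[0,1]$ and depends only on the treatments in $B_1(i)$. For $\bz\in\{\one,\zero\}$, let $E_i^{\bz}$ be the event that the realized assignment agrees with $\bz$ on $B_1(i)$. A \emph{clustering} is any partition of the nodes. Node $i$ \emph{touches} a cluster if $B_1(i)$ meets it, and $N_i$ is the number of clusters that $i$ touches.

\xhdr{Design}
An \emph{ensemble} $\ens$ is a list of $K$ clusterings with probabilities $q_1,\dots,q_K$. The experimenter picks clustering $k$ with probability $q_k$ and assigns its clusters in one of the two ways considered in \cite{UY}.
\begin{itemize}
\item \emph{Independent randomization} treats each cluster independently with probability $p$.
\item \emph{Complete randomization}, for which we always take $p=1/2$, sorts the clusters by decreasing size and pairs consecutive ones. Independent fair coins choose the treated member of each pair. Ties are broken by a fixed rule, and an unpaired cluster gets its own coin.
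\end{itemize}
Write $N_i^k$ for $N_i$ in clustering $k$, and set
\[
N_i^*=\min_kN_i^k,\qquad \pi_i^k=\PP[E_i^{\one}\mid\ens,k],\qquad \pi_i=\sum_kq_k\pi_i^k,\qquad w_i^k=\pi_i^k/\pi_i .
\]
Under independent randomization $\pi_i^k=p^{N_i^k}$. Under complete randomization it has this value or is zero. In both cases $\pi_i\le p^{N_i^*}$ and $\PP[E_i^{\zero}\mid\ens]\ge\pi_i$.

\xhdr{Analysis}
The HT estimator uses the exposure probabilities of the whole ensemble:
\[
f_i^{\bz}=\frac{1[E_i^{\bz}]}{\PP[E_i^{\bz}\mid\ens]},\qquad
\hat\mu(\bz)=\frac1n\sum_if_i^{\bz}\,Y_i(\bz),\qquad \hat\tau=\hat\mu(\one)-\hat\mu(\zero).
\]
It is unbiased given $\ens$. If some $\pi_i$ is zero, we regard its variance as infinite.

A \emph{$K$-scheme} is a probability distribution over ensembles of $K$ clusterings. It may depend on $G$ but not on the responses, and it may be concentrated on one ensemble. Its worst-case variance is
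\[
\risk=\sup_Y\Var[\hat\tau]=\sup_Y\E\bigl[\Var[\hat\tau\mid\ens]\bigr].
\]
By \emph{polynomial variance} we mean $\risk\le d^{O(1)}/n$. All our upper bounds use $\Var[\hat\tau]\le2\Var[\hat\mu(\one)]+2\Var[\hat\mu(\zero)]$.

\subsection{Two variance formulas}

First take $Y(\one)\equiv1$ and $Y(\zero)\equiv0$, which we call the \emph{constant responses}. Let $N_{ij}^k$ count the clusters of clustering $k$ touched by both $i$ and $j$. Under independent randomization, conditioning on $k$ gives
\begin{equation}\label{eq:within}
\Var[\hat\tau\mid\ens]\ \ge\ \frac1{n^2}\sum_kq_k\sum_{i,j}w_i^kw_j^k\bigl(p^{-N_{ij}^k}-1\bigr)\ \ge\ \frac1{2n^2}\sum_i\frac1{\pi_i}.
\end{equation}
Every term of the middle sum is nonnegative, and the last step keeps the terms with $i=j$.

Next let the $Y_i(\one)$ be independent fair bits and let $Y(\zero)\equiv0$, an averaging device from survey sampling \cite{GJ}. Put $\bar f=n^{-1}\sum_if_i^{\one}$. Under either randomization,
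\begin{equation}\label{eq:random}
\E_Y\Var[\hat\tau\mid\ens]=\frac14\Var[\bar f\mid\ens]+\frac1{4n^2}\sum_i\Bigl(\frac1{\pi_i}-1\Bigr)
\ \ge\ \frac14\Var[\bar f\mid\ens]+\frac1{8n^2}\sum_i\frac1{\pi_i}.
\end{equation}
A lower bound on either left-hand side that holds for all ensembles of a scheme is a lower bound on $\risk$.

\section{Finite mixtures under independent randomization}\label{sec:ind}

Table~\ref{tab} collects the results of this section and the next. Throughout this section clusters are assigned independently.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
randomization & clusterings & lower bound & upper bound\\
\midrule
independent & arbitrary & $p^{-(1-\eps)\Phi}$ & $p^{-(1+\eps)\Phi}$\\[2pt]
independent & arbitrary & $p^{-(1-\eps)\kappa^2/(4K)}$ & $e^{C\kappa^2(\ln d)/K}$\\[2pt]
independent & i.i.d. & $e^{c\kappa}$ if $K\le(1-\eps)\kappa^2\ln\frac1p$ & polynomial if $K\ge\kappa^2\ln\frac1p$\\
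\midrule
complete & arbitrary & $2^{cd/K}$ & polynomial at $K=\lceil d^{1+\eps}\rceil$\\[2pt]
complete & cluster sizes $\le nd^{-C}$ & $2^{(1-\eps)\Phi}$ & --\\
\bottomrule
\end{tabular}
\caption{Bounds on the best value of $n\risk$ on worst-case graphs with $n$ large. Factors polynomial in $d$ are omitted. The theorems give the precise ranges.}\label{tab}
\end{table}

\subsection{A family of hard graphs}

A clustering can serve a sparse set $T$ of nodes well, by giving each of them its whole neighborhood. As $T$ becomes denser, its members compete for shared neighbors. On the following graphs, almost every such collision forces some member of $T$ to touch one more cluster.

\begin{lemma}\label{lem:hard}
For each $\eta\in(0,1/4)$ there is a constant $C_0$ with the following property. Let $b\ge2$ and $\ell,m\ge1$ be integers, and let $a=b\ell$. There is a bipartite graph $H(b,\ell,m)$ with a side $A$ of $m$ nodes of degree at most $a$ and a side $W$ of $\ell m$ nodes of degree at most $b$, for which the following holds. Take any clustering of any graph containing $H(b,\ell,m)$, and any nonempty $T\subseteq A$. If each cluster is touched by at most $a^{-C_0}m$ nodes of $T$, then
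\[
\frac1{|T|}\sum_{i\in T}N_i\ \ge\ (1-\eta)\,\ell\,\phi_b(|T|/m)-C_0\ln a .
\]
\end{lemma}

Some clustering in an ensemble must serve a $1/K$ fraction of $A$. It pays for this either through small exposure probabilities or through a cluster that many nodes touch.

\begin{lemma}\label{lem:dich}
Let $G$ have $n$ nodes and contain $H(b,\ell,m)$, and let $t=(1-\eta)\ell\phi_b(1/K)-C_0\ln a$. For the constant responses, every ensemble of $K$ clusterings satisfies
\[
\Var[\hat\tau\mid\ens]\ \ge\ \frac1{2K^3n^2}\min\bigl\{a^{-2C_0}m^2,\ mp^{-t}\bigr\}.
\]
\end{lemma}
\begin{proof}
Assign each $i\in A$ to an index $k$ that maximizes $q_k\pi_i^k$. Some $k$ receives a set $T$ of at least $m/K$ nodes. For $i\in T$ we have $w_i^k\ge1/(Kq_k)$, so \eqref{eq:within} gives
\[
\Var[\hat\tau\mid\ens]\ge\frac1{K^2n^2}\sum_{i,j\in T}\bigl(p^{-N_{ij}^k}-1\bigr).
\]
If more than $a^{-C_0}m$ nodes of $T$ touch one cluster, the sum is at least $a^{-2C_0}m^2$. Otherwise Lemma~\ref{lem:hard} shows that $N_i^k$ averages at least $t$ on $T$. By Jensen's inequality the diagonal terms then sum to at least $|T|p^{-t}/2$.
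\end{proof}

\subsection{Bounded degree}

The matching construction gives each node a uniformly random color in $\{1,\dots,K\}$ and lets clustering $k$ serve the nodes of color $k$. Each node $u$ also ranks $B_1(u)$ at random. In clustering $k$, it takes as its cluster label the top-ranked node of color $k$. If there is none, it forms a singleton. The random choices are resampled locally around any node that touches too many clusters in the clustering of its own color.

\begin{theorem}\label{thm:degree}
Let $1\le K\le d^2$, let $\Phi$ be as in \eqref{eq:Phi}, and use independent randomization.
\begin{enumerate}
\item[(a)] For every even $n$ there is a graph with $n$ nodes and degrees at most $d$ on which every $K$-scheme has
\[
\risk\ge d^{-C}\min\bigl\{1,\ p^{-(1-\eps)\Phi}/n\bigr\}.
\]
\item[(b)] Every graph with degrees at most $d$ has a $K$-scheme with $\risk\le d^{C}p^{-(1+\eps)\Phi}/n$.
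\end{enumerate}
\end{theorem}

Part (a) is Lemma~\ref{lem:dich} for $H(d,1,n/2)$ with $\eta=\eps/10$. It holds for each ensemble separately, with constant responses, so knowing the responses would not help the designer. The minimum cannot be removed, because a single cluster containing every node gives variance $O(1)$.

By \eqref{eq:phi}, $\Phi$ has order $d^2/(d+K)$. Polynomial variance on all graphs is therefore achievable exactly when $K=\Omega(d^2/\log d)$.

\subsection{Restricted growth}

The graphs above have growth at most $d$. For $K=1$ they give an exponent of order $\kappa$ only. An irregular graph gives the larger exponent $\kappa^2$.

\begin{theorem}\label{thm:growth}
Let $\kappa\ge3$ and $1\le K\le\kappa^2$, and use independent randomization.
\begin{enumerate}
\item[(a)] There are arbitrarily large graphs with growth at most $\kappa$ and degrees at most $\kappa^2$ on which every $K$-scheme has
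\[
\risk\ge\kappa^{-C}\min\bigl\{1,\ p^{-(1-\eps)\kappa^2/(4K)}/n\bigr\}.
\]
\item[(b)] Every graph with growth at most $\kappa$ and degrees at most $d$ has a $K$-scheme with
\[
\risk\le\frac{Cd\kappa^3K}{n}\exp\Bigl(\frac{C\kappa^2}{K}\min\{\ln d,\kappa^2\}\Bigr).
\]
For $K=1$ this scheme is a single fixed clustering.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof of (a)]
Let $s=\lfloor(\kappa-1)/2\rfloor$ and $\eta=\eps/10$. In $H(2,s^2,m)$, replace each node of $A$ by a clique of $s$ copies, each joined to all the original neighbors. The new graph contains $H(2,s^2,m)$, has $n=(s+s^2)m$ nodes, and has degrees at most $2s^2+s\le\kappa^2$.

For $r\ge1$, each ball $B_r(v)$ is a union of whole cliques and nodes of $W$. When $r$ increases by one, each clique of $s$ nodes adds at most $2s^2$ nodes, and each node of $W$ adds at most $2s$. So the growth is at most $1+2s\le\kappa$.

Now apply Lemma~\ref{lem:dich}, with $\ell\phi_2(1/K)=s^2/K$. For large $\kappa$ we have $(1-\eta)s^2\ge(1-\eps)\kappa^2/4$. Bounded values of $\kappa$ are covered by enlarging $C$.
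\end{proof}

\subsection{Independently sampled clusterings}

An \emph{i.i.d.\ scheme} draws $K$ clusterings independently from one distribution and weights them equally. In the \emph{$R$-hop-max} distribution, each node draws an independent uniform number, and each node $u$ takes as its label the node with the largest number in $B_R(u)$. The case $R=1$ is the algorithm of \cite{UY}. In general this is the partition of \cite{CKR} with a fixed radius.

\begin{theorem}\label{thm:iid}
Use independent randomization.
\begin{enumerate}
\item[(a)] For $d\ge C$ and even $n\ge e^{Cd}$, there is a graph with $n$ nodes, and with degrees and growth at most $d$, on which every i.i.d.\ scheme with $K\le(1-\eps)d^2\ln(1/p)$ has $\risk\ge e^{cd}/n$.
\item[(b)] On every graph with degrees at most $d$, the i.i.d.\ 1-hop-max scheme with $K\ge(d^2+1)\ln(1/p)$ has $\risk\le Cd^6/n$.
\item[(c)] If the growth is also at most $\kappa$, the i.i.d.\ 2-hop-max scheme with $K\ge\kappa^2\ln(1/p)$ has $\risk\le Cd\kappa^6/n$.
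\end{enumerate}
\end{theorem}

The constant has a simple explanation. On the hard graph, one draw from the best algorithm gives $N_i\le t$ with probability about $t/d^2$. All $K$ draws fail to do so with probability about $e^{-tK/d^2}$, and the node then receives weight at least $p^{-t}$. These two exponentials balance at $K=d^2\ln(1/p)$. Coordinated clusterings can eliminate such rare nodes, which is why Theorem~\ref{thm:degree} has no sharp transition.

The lower bound also applies to the Monte Carlo procedure of \cite{UY} with unstratified samples. There the experiment uses a fresh clustering from a distribution $\mathcal P$, and $\pi_i$ serves as an estimate of $\PP[E_i^{\one}\mid\mathcal P]$. For the constant responses the resulting estimator has mean $n^{-1}\sum_i\PP[E_i^{\one}\mid\mathcal P]\,\E[1/\pi_i]$. For unweighted 1-hop-max and 3-net we have $\PP[E_i^{\one}\mid\mathcal P]\ge p/(d^2+1)$ by \cite{UY}, and the clusters are small enough for inequality \eqref{eq:iid} below to hold without conditioning. In the setting of part (a) the mean is therefore $e^{\Omega(d)}$, although $\tau=1$.

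\section{A blessing of large clusters}\label{sec:com}

Lemma~\ref{lem:dich} used independent assignment to rule out large clusters. If clusters are assumed to be small, the same obstruction applies to complete randomization. It then also limits other estimators, including the H\'ajek estimator.

\begin{theorem}\label{thm:small}
Let $K\le d^2$ and let $n$ be even. On the graph of Theorem~\ref{thm:degree}(a), consider ensembles whose clusters all have at most $nd^{-C}$ nodes, under either randomization.
\begin{enumerate}
\item[(a)] Every $K$-scheme that uses only such ensembles has $\risk\ge d^{-C}p^{-(1-\eps)\Phi}/n$.
\item[(b)] Suppose $n\le d^{-C}p^{-(1-\eps)\Phi}$. For each such ensemble and each estimator of $\tau$, there are responses, depending on the ensemble, for which the mean squared error is at least $c$.
\end{enumerate}
\end{theorem}
\begin{proof}
Here $m=n/2$ and $\eta=\eps/10$. For $C$ large, Lemma~\ref{lem:hard} applies to every nonempty $T\subseteq A$. Let $t=(1-\eta)^2\Phi-C_0\ln d$. Concavity gives $\phi_d((1-\eta)/K)\ge(1-\eta)\Phi$. Hence, for each $k$, fewer than $(1-\eta)m/K$ nodes of $A$ have $N_i^k<t$. So there is a set $U$ of at least $\eta m$ nodes with $\pi_i\le p^t$. Part (a) now follows from \eqref{eq:random}.

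For (b), compare the zero responses with the responses that equal $1$ when $i\in U$ and $E_i^{\one}$ occurs, and $0$ otherwise. Their GATEs differ by at least $\eta/2$. They produce the same data with probability at least $1-np^t\ge1/2$. One of the two mean squared errors is therefore at least $\eta^2/32$.
\end{proof}

Large clusters allow a different way of resolving collisions. Label the clusters $(y,+)$ and $(y,-)$ for $y=1,\dots,h$, and suppose that these two are paired. Give each node a color and a vector of $h$ signs. In clustering $k$, a node $u$ looks for a coordinate in which all nodes of color $k$ in $B_1(u)$ have the same sign, and joins the corresponding cluster. One cluster then serves all of these competing nodes at once. It is enough that no color appears more than a constant number of times in a neighborhood. Such \emph{frugal} colorings need only $d^{1+\eps}$ colors \cite{HMR}.

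\begin{theorem}\label{thm:complete}
Use complete randomization.
\begin{enumerate}
\item[(a)] For $d\ge3$ and all sufficiently large even $n$, there is a $d$-regular graph on $n$ nodes on which every $K$-scheme has
\[
\risk\ge\frac1{800}\min\Bigl\{\frac1K,\ \frac{2^{d/(90K)}}{n}\Bigr\}.
\]
\item[(b)] Let $d\ge C$, $n\ge d^{50}$ and $K=\lceil d^{1+\eps}\rceil$. Every graph with $n$ nodes and degrees at most $d$ has a $K$-scheme with $\risk\le d^C/n$ in which each clustering has at most $C\ln d$ clusters.
\end{enumerate}
\end{theorem}

For example, at $K=\lceil d^{3/2}\rceil$ the best value of $n\risk$ on large worst-case graphs is $2^{(1/2+o(1))\sqrt d}$ under independent randomization with $p=1/2$. Under complete randomization it is polynomial. The exponent $C$ in our proof is large, so part (b) shows what is possible and is not a practical design.

There is no conflict with the cycle example of \cite{UY}. In that example a bounded number of clusters leaves a non-vanishing variance, because the clusters are arcs that follow a drift in the responses. Our clusters are scattered over the whole graph.

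\section{Conclusion}\label{sec:conc}

The exponential gain of RGCR over GCR cannot be obtained from a few clusterings. For the HT estimator on worst-case graphs, independent randomization needs order $d^2/\log d$ coordinated clusterings, or $(1+o(1))d^2\ln(1/p)$ sampled ones. Complete randomization brings the requirement close to linear in $d$, but only through very large clusters.

Two gaps remain. We do not know whether the factor $\ln d$ in Theorem~\ref{thm:growth}(b) is needed, even for $K=1$. We also do not know the full trade-off under complete randomization, in particular between $K=d/\log d$ and $K=d^{1+\eps}$.

\appendix
\section{Proofs}\label{app:proofs}

\subsection*{Proof of Lemma~\ref{lem:hard}}

Let $\theta=\eta/3$. Choose independent maps $g_1,\dots,g_b:W\to A$, each uniform among the maps that give every node of $A$ exactly $\ell$ preimages. Join each $u\in W$ to $g_1(u),\dots,g_b(u)$. We count edges with multiplicity, and obtain $H(b,\ell,m)$ at the end by merging parallel edges.

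\xhdr{Every set has many collisions}
Fix a nonempty $T\subseteq A$ with density $\rho=|T|/m$. Let $M_u$ be the number of edges from $u$ to $T$, and let $X_u=(M_u-1)_+$. Since $M_u$ is binomial with parameters $b$ and $\rho$,
\[
\E X_u=\rho\,\phi_b(\rho),\qquad \E X_u^2\le\E[M_u(M_u-1)]\le b^2\rho^2 .
\]
The sets $g_j^{-1}(T)$ are independent uniform subsets of a fixed size, so their membership indicators are negatively associated \cite{JP}. The $X_u$ are increasing functions of disjoint groups of these indicators. Hence, for $\lambda>0$,
\[
\E e^{-\lambda\sum_uX_u}\le\prod_u\E e^{-\lambda X_u}\le\exp\bigl(-\lambda|T|\ell\phi_b(\rho)+\lambda^2\ell mb^2\rho^2/2\bigr).
\]
Put $\sigma^2=6\ell b^2\rho\ln(e/\rho)$. Optimizing over $\lambda$ shows that
\begin{equation}\label{eq:coll0}
\sum_uX_u\ge|T|\bigl(\ell\phi_b(\rho)-\sigma\bigr)
\end{equation}
fails with probability at most $(e/\rho)^{-3|T|}$. There are at most $(e/\rho)^{|T|}$ sets of this size. So \eqref{eq:coll0} holds for all $T$, except with probability at most $\sum_{j\ge1}e^{-2j}<1/6$.

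On this event every $T$ satisfies
\begin{equation}\label{eq:coll}
\sum_uX_u\ge|T|\bigl((1-\theta)\ell\phi_b(\rho)-48\theta^{-2}\ln a\bigr).
\end{equation}
There are three cases.
\begin{itemize}
\item If $\rho<a^{-2}$, the right side is negative by \eqref{eq:phi}.
\item If $b\rho>1/\theta$, then $\sum_uX_u\ge a|T|-\ell m\ge(1-\theta)a|T|$, and $a\ge\ell\phi_b(\rho)$.
\item Otherwise \eqref{eq:phi} gives $\phi_b(\rho)\ge\theta b^2\rho/8$, and $\ln(e/\rho)\le4\ln a$. Thus $\sigma^2\le192\,\theta^{-1}\ell\phi_b(\rho)\ln a$. The AM--GM inequality gives $\sigma\le\theta\ell\phi_b(\rho)+48\theta^{-2}\ln a$.
\end{itemize}

\xhdr{Small sets span few edges}
Let $\gamma=(8e^3a^2)^{-1/\theta}$, let $1\le s\le\gamma m$, and let $h=\lceil(1+\theta)s\rceil$. For a set $S$ of $s$ nodes, any $h$ given values $g_j(u)$ all lie in $S$ with probability at most $(s/m)^h$. So the probability that some set of $s$ nodes spans at least $h$ edges is at most
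\[
\binom{2\ell m}{s}\binom{bs}{h}\Bigl(\frac sm\Bigr)^h
\le\Bigl(\frac{2e\ell m}{s}\Bigr)^s\Bigl(\frac{ebs}{m}\Bigr)^{(1+\theta)s}
\le\bigl(2e^3a^2\gamma^\theta\bigr)^s=4^{-s}.
\]
These probabilities sum to at most $1/3$. We may therefore fix maps for which \eqref{eq:coll} holds and every set $S$ of at most $\gamma m$ nodes spans at most $(1+\theta)|S|$ edges.

\xhdr{Counting clusters}
Choose $C_0\ge48\theta^{-2}$ so that $(a+1)a^{-C_0}\le\gamma$ for all $a\ge2$. For a cluster $Q$, let $T_Q$ be the set of nodes of $T$ that touch it, and let $Q'=\{u\in Q\cap W:M_u\ge2\}$. Then $|Q'|\le a|T_Q|$, so the hypothesis gives $|T_Q\cup Q'|\le\gamma m$. This set spans $\sum_{u\in Q'}M_u$ edges. Therefore
\[
|T_Q|\ge\sum_{u\in Q'}\bigl((1-\theta)M_u-1\bigr)\ge(1-2\theta)\sum_{u\in Q\cap W}X_u ,
\]
where we used $M_u\le2(M_u-1)$ on $Q'$. Finally $\sum_{i\in T}N_i=\sum_Q|T_Q|$. Summing over $Q$ and applying \eqref{eq:coll} proves the lemma. \qed

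\subsection*{Two tools for the upper bounds}

The index $k$ is shared by all nodes, so it could correlate their exposures at any distance. We prevent this by making the $K$ clusterings symmetric.

\begin{lemma}\label{lem:local}
Consider an equally weighted scheme generated by independent variables, one at each node. Suppose that in each clustering the variables in $B_R(u)$ determine either a label for $u$ in $B_R(u)$ or that $u$ is an unlabeled singleton, and that nodes with the same label form a cluster. Suppose also that the joint law of the $K$ labelings is invariant under permuting them. Then, under independent randomization,
\[
n\risk\le4\max_v|B_{R+1}(v)|\cdot\max_i\E[1/\pi_i].
\]
\end{lemma}
\begin{proof}
Give each node two treatment coins, one for the cluster it labels and one for use as a singleton. Fix $\bz$ and condition on $k$. By symmetry $\E[f_i^{\bz}\mid k]=1$ and $\E[(f_i^{\bz})^2\mid k]\le\E[1/\pi_i]$. In particular $\hat\mu(\bz)$ is unbiased given $k$.

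Now $f_i^{\bz}$ depends only on the variables and coins in $B_{R+1}(i)$. In the orthogonal Hoeffding decomposition, each nonempty set of nodes therefore carries a nonzero component of at most $M=\max_v|B_{R+1}(v)|$ of these functions. Applying Cauchy--Schwarz to each component gives $\Var[\sum_iY_i(\bz)f_i^{\bz}\mid k]\le M\sum_i\Var[f_i^{\bz}\mid k]$.
\end{proof}

The second tool removes rare local failures while keeping symmetry and weak dependence. It rests on a result of Chung, Pettie and Su \cite{CPS} about a variant of the Moser--Tardos algorithm \cite{MT}, which we use in the following symmetric form.

Consider $M$ ordered bad events, each determined by a specified set of independent variables. Call two events adjacent if these sets meet. Start from a random assignment. In each round, resample the variables of every occurring event that precedes all adjacent occurring events. Suppose that each event has probability at most $q$ and has at most $D$ events within two adjacency steps, itself included, where $D\ge2$ and $eqD<1$. Then the probability that some event occurs after $t$ rounds is at most $M(eqD)^t$.

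\begin{lemma}\label{lem:resample}
Let each node of a graph with degrees at most $d$ carry an independent variable with finite range. For each node $v$, let $\mathcal B_v$ be an event of probability at most $d^{-40}$ determined by the variables in $B_2(v)$. There is a random assignment that avoids every $\mathcal B_v$ and has two further properties.
\begin{enumerate}
\item[(i)] If each $g_i\in[0,1]$ is a function of the values in $B_2(i)$, then $\sum_j|\Cov(g_i,g_j)|\le d^{40}$ for all $i$.
\item[(ii)] Its law is invariant under every nodewise bijection of values that preserves the original distributions and each event $\mathcal B_v$.
\end{enumerate}
\end{lemma}
\begin{proof}
Run the algorithm above, with an independent sample prepared for each node and each round. Adjacent events have centers within distance $4$, so we may take $D=d^9$, and then $eqD\le d^{-29}$. The algorithm stops almost surely, and we take its output. Applying a bijection as in (ii) to all samples applies it to the whole run. This proves (ii).

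By induction, the value at $u$ after $t$ rounds depends only on the samples and events located in $B_{8t}(u)$. Whether $\mathcal B_v$ occurs after $t$ rounds is therefore unchanged if we delete all events centered outside $B_{8t+2}(v)$. At most $d^{8t+3}$ events remain, so $\mathcal B_v$ occurs after $t$ rounds with probability at most $d^{3-21t}$. Summing over $v\in B_4(i)$ and over rounds, the values in $B_2(i)$ change after round $t$ with probability at most $d^{9-21t}$.

If $\dist(i,j)>16t+4$, the values in $B_2(i)$ and $B_2(j)$ after round $t$ are independent. Hence $|\Cov(g_i,g_j)|\le4d^{9-21t}$. Grouping the nodes $j$ by their distance from $i$ gives
\[
\sum_j|\Cov(g_i,g_j)|\le d^5+\sum_{t\ge0}d^{16t+21}\cdot4d^{9-21t}\le d^{40}.\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:degree}(b)}

Take independent uniform colors $x_v$ and rankings, and form the $K$ clusterings described before the theorem, with equal weights.

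\xhdr{Bounding the number of clusters}
For a node $i$, form an auxiliary bipartite graph. Its left side is the set of neighbors of $i$, and its right side is a separate copy of $B_2(i)\setminus\{i\}$. Join $u$ to $j$ if $j\in B_1(u)$, $x_j=x_i$, and $u$ ranks $j$ above $i$. Let $L_i$ be the size of a maximum matching.

In clustering $x_i$, every node of $B_1(i)$ has a label. For each label $j\ne i$ taken by a neighbor of $i$, pick one such neighbor. These pairs form a matching. Allowing also for the label $i$ and for the label taken by $i$ itself, we get $N_i^*\le L_i+2$.

A neighbor $u$ is isolated in the auxiliary graph when it ranks $i$ first among the nodes of color $x_i$. This has probability at least
\[
\E\frac1{1+\operatorname{Bin}(d,1/K)}=1-\frac{\phi_{d+1}(1/K)}{d+1}.
\]
Hence $\E L_i\le\phi_{d+1}(1/K)\le\Phi+1$.

Condition on $x_i$, which does not affect the law of $L_i$. Changing one other color or one ranking alters the edges at only one auxiliary vertex, so it changes $L_i$ by at most one. For an integer $t$, the event $L_i\ge t$ is certified by $t$ colors and $t$ rankings. Under these two conditions, Talagrand's inequality \cite[Section~7.7]{AS} states that
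\[
\PP[L_i\le t-y\sqrt{2t}]\ \PP[L_i\ge t]\le e^{-y^2/4}\qquad\text{for all }y>0 .
\]
Take $t=\lceil(1+\eps)(\Phi+1)+C\ln d\rceil$ and $y\sqrt{2t}=\eps t/4$. Since $(1-\eps/4)t\ge(1+\eps/2)(\Phi+1)$, Markov's inequality makes the first factor at least $\eps/3$. Thus, for $C$ large,
\[
\PP[L_i\ge t]\le(3/\eps)\,e^{-\eps^2t/128}\le d^{-40}.
\]

Our scheme uses the colors and rankings supplied by Lemma~\ref{lem:resample} for the events $\mathcal B_i=\{L_i\ge t\}$. It always has $N_i^*\le t+1$, and so $f_i^{\bz}\le Kp^{-t-1}$.

\xhdr{Bounding the variance}
Fix $\bz$ and drop it from the notation. Since $\E f_j=1$, every pair satisfies $\Cov(f_i,f_j)\le\E[f_if_j]\le Kp^{-t-1}$. We use this bound when $\dist(i,j)\le4$.

For the other pairs, let $g_i^k=\E[f_i\mid\ens,k]$. It lies in $[0,K]$, is determined by the values in $B_2(i)$, and averages to $1$ over $k$. The events $\mathcal B_i$ are invariant under permuting the colors, so Lemma~\ref{lem:resample}(ii) gives $\E g_i^k=1$ for each $k$. If $\dist(i,j)>4$, then $i$ and $j$ touch no common cluster, so $f_i$ and $f_j$ are independent given $\ens$ and $k$. By the same symmetry $\Cov(f_i,f_j)=\Cov(g_i^1,g_j^1)$. Lemma~\ref{lem:resample}(i) now gives
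\[
n\Var[\hat\mu(\bz)]\le d^5Kp^{-t-1}+K^2d^{40}\le d^Cp^{-(1+\eps)\Phi}. \tag*{\qed}
\]

\subsection*{Proof of Theorem~\ref{thm:growth}(b)}

We first find an ordered set of \emph{centers}, a radius $R\in\{2,3\}$, and an integer $t\le C\kappa^2\min\{\ln d,\kappa^2\}$ such that
\begin{equation}\label{eq:centers}
\text{for each $i$, one of the first $t$ centers in $B_{R+1}(i)$ lies in $B_{R-1}(i)$.}
\end{equation}
We use the better of two constructions.

For $R=2$, make every node a center and order the nodes by independent uniform numbers. Since $|B_1(i)|\ge\kappa^{-2}|B_3(i)|$, the condition fails at $i$ with probability at most $e^{-t/\kappa^2}$. This event shares variables with at most $|B_6(i)|\le d^7$ such events, itself included. By the symmetric local lemma \cite[Chapter~5]{AS}, some order satisfies \eqref{eq:centers} with $t=\lceil\kappa^2(1+7\ln d)\rceil$.

For $R=3$ we adapt the packing argument of \cite{UKBK}. Scan the nodes in decreasing order of degree, and select a node if no selected node lies within distance $2$. Each $i$ has a center $s\in B_2(i)$ scanned no later than $i$. The centers in $B_4(i)$ up to and including $s$ have disjoint 1-balls. These balls have size at least $|B_1(i)|$ and lie in $B_5(i)$. So \eqref{eq:centers} holds with $t=\lfloor\kappa^4\rfloor$.

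Fix the centers and their order, and color them independently and uniformly with $K$ colors. In clustering $k$, node $u$ takes as its label the first center of color $k$ in $B_R(u)$, or is a singleton if there is none. Weight the clusterings equally. For $K=1$ nothing is random.

Let $s$ be the first center in $B_{R-1}(i)$, and consider the clustering of its color. Every $u\in B_1(i)$ has $s\in B_R(u)$. So its label is a center of that color in $B_{R+1}(i)$ that comes no later than $s$. By \eqref{eq:centers}, $N_i^*$ is stochastically at most $1+\operatorname{Bin}(t,1/K)$. Hence
\[
\E[1/\pi_i]\le K\,\E p^{-N_i^*}\le\frac Kp\,e^{t/(pK)} .
\]
Lemma~\ref{lem:local} and $|B_{R+1}(v)|\le(d+1)\kappa^3$ complete the proof. \qed

\subsection*{Proof of Theorem~\ref{thm:iid}}

\xhdr{Part (a)}
Take $H(d,1,m)$ with $m=n/2$ and $\eta=\eps/10$, and use the constant responses. Call a clustering \emph{coarse} if some cluster is touched by more than $d^{-C_0}m$ nodes of $A$.

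Suppose the ensemble contains a coarse clustering with probability at least $1/2$. Since $w_i^k\ge p^{d+1}$, inequality \eqref{eq:within} gives $\risk\ge p^{2d+2}d^{-2C_0}/(8K)$. This exceeds $e^d/n$ when $n\ge e^{Cd}$.

Otherwise, condition on having no coarse clustering. This costs a factor of at most $2$, and the clusterings remain i.i.d. Let $F(s)=\PP[N_i\le s]$ for one such clustering and a uniform $i\in A$. We will find $s$ of order $d$ for which $F(s)$ is at most about $s/d^2$.

Let $t=\eta d/8$ and $D=(1-3\eta)d^2$. For a clustering that is not coarse, let $T=\{i\in A:N_i<t\}$ have density $\rho$. If $\rho>\eta/d$, then Lemma~\ref{lem:hard} and \eqref{eq:phi} make the average of $N_i$ on $T$ exceed $t$ for large $d$, which is impossible. So $\rho\le\eta/d$, and \eqref{eq:phi} gives $(1-\eta)\phi_d(\rho)\ge D\rho/2$ for large $d$. Applying Lemma~\ref{lem:hard} again,
\[
\frac1m\sum_{i\in A}(t-N_i)_+\le\rho\Bigl(t+C_0\ln d-\frac{D\rho}2\Bigr)\le\frac{(t+C_0\ln d)^2}{2D}\le\frac{(1+\eta)t^2}{2D}.
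\]
The expectation of the left side is $\int_0^tF(s)\,ds$. Since $\int_{\eta t}^ts\,ds=(1-\eta^2)t^2/2$, some $s\in[\eta t,t]$ satisfies
\[
F(s)\le\frac{s}{(1-\eta)D}\le\frac{s}{(1-4\eta)d^2}.
\]
This is $O(1/d)$, so $-\ln(1-F(s))\le s/((1-5\eta)d^2)$ for large $d$. By independence of the draws and Jensen's inequality over $i$,
\begin{equation}\label{eq:iid}
\frac1m\sum_{i\in A}\E\frac1{\pi_i}\ \ge\ p^{-s}\bigl(1-F(s)\bigr)^K\ \ge\ \exp\Bigl(s\ln\frac1p\cdot\Bigl(1-\frac{1-\eps}{1-\eps/2}\Bigr)\Bigr)\ \ge\ p^{-\eps s/2}.
\end{equation}
As $s\ge\eta^2d/8$, the claim follows from \eqref{eq:within}.

\xhdr{Parts (b) and (c)}
Let $\beta=d^2+1$ if $R=1$, and $\beta=\kappa^2$ if $R=2$. In both cases $|B_{R+1}(i)|\le\beta|B_{R-1}(i)|$. List $B_{R+1}(i)$ in decreasing order of the random numbers. Every label in $B_1(i)$ appears in this list no later than the first member of $B_{R-1}(i)$. Thus $\PP[N_i>t]\le(1-1/\beta)^t$ for integers $t\ge0$.

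First let $K=K_0=\lceil\beta\ln(1/p)\rceil$. From $\ln(1-x)\le-x-x^2/2$ we get $(1-1/\beta)^{K_0}\le p^{1+1/(2\beta)}$. Therefore
\[
\E\frac1{\pi_i}\le K_0\sum_{t\ge0}p^{-t-1}\,\PP[N_i^*>t]\le\frac{K_0}{p}\sum_{t\ge0}2^{-t/(2\beta)}\le\frac{4K_0\beta}{p}\le C\beta^2 .
\]
For $K>K_0$, the probability $\pi_i$ is the average of the corresponding probabilities over all subsets of $K_0$ draws. By convexity of $1/x$ the same bound holds. Now apply Lemma~\ref{lem:local}, with $|B_2(v)|\le d^2+1$ or $|B_3(v)|\le(d+1)\kappa^2$. \qed

\subsection*{Proof of Theorem~\ref{thm:complete}}

\xhdr{Part (a)}
By Friedman's theorem \cite{Fri}, for all large even $n$ there is a $d$-regular graph whose adjacency matrix $\mathbf M$ has norm at most $3\sqrt d$ on vectors with sum zero. Fix an ensemble with all $\pi_i>0$. By \eqref{eq:random} we may assume that $\Var[\bar f\mid\ens]<1/(200K)$.

Choose $k$ with $q_k\ge1/K$, and write $w_i=w_i^k\le K$. The average $\bar w$ of the $w_i$ equals $\E[\bar f\mid\ens,k]$. Since $\E[\bar f\mid\ens]=1$, our assumption gives $0.9\le\bar w\le1.1$.

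For a cluster $Q$ of clustering $k$, let $T_Q$ be the set of nodes that touch it, and let $\nu_Q=\sum_{i\in T_Q}w_i/(n\bar w)$. The event that $k$ is chosen and $Q$ is in control has probability at least $1/(2K)$. Given this event, $f_i^{\one}$ vanishes on $T_Q$ and has mean at most $2w_i$ elsewhere. So $\bar f$ has conditional mean at most $2\bar w(1-\nu_Q)$. If $\nu_Q>2/3$ this is below $3/4$, which would force $\Var[\bar f\mid\ens]\ge1/(32K)$. Hence $\nu_Q\le2/3$ for every $Q$.

Define $g_Q(i)=w_i\,(1[i\in T_Q]-\nu_Q)$. This vector has sum zero, and $\|g_Q\|^2\le Kn\bar w\nu_Q$. The vector $\mathbf M1_Q$ is nonnegative and supported on $T_Q$, and $\sum_Q\mathbf M1_Q=d\one$. Therefore
\[
\frac{dn\bar w}{3}\le\sum_Q\langle g_Q,\mathbf M1_Q\rangle\le3\sqrt d\sum_Q\sqrt{Kn\bar w\nu_Q|Q|}\le3n\Bigl(dK\bar w\sum_Q\nu_Q\Bigr)^{1/2}.
\]
It follows that $\sum_Q\nu_Q\ge d/(90K)$. This sum is the $w$-weighted average of $N_i^k$. Since $1/\pi_i\ge w_i2^{N_i^k}$, Jensen's inequality gives $\sum_i1/\pi_i\ge0.9\,n\,2^{d/(90K)}$. Now apply \eqref{eq:random}.

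\xhdr{Part (b): construction}
Let $\beta=\lceil43/\eps\rceil$ and $h=\lceil43\cdot2^\beta\ln d\rceil$. Give each node $v$ three independent items:
\begin{itemize}
\item a uniform color $x_v\in\{1,\dots,K\}$;
\item a uniform sign vector $\sigma_v\in\{+,-\}^h$;
\item a default label, equal to each of $(y,+)$ and $(y,-)$ with probability $y/(h(h+1))$, for $y=1,\dots,h$.
\end{itemize}
Let $\mathcal B_u$ be the event that, for some color, the sign vectors of the nodes of that color in $B_1(u)$ have no coordinate in which they all agree.

Some color appears more than $\beta$ times in $B_1(u)$ with probability at most $(d+1)^{\beta+1}K^{-\beta}\le2^{\beta+1}d^{-42}$. Otherwise each of the at most $d+1$ colors present fails with probability at most $(1-2^{-\beta})^h\le d^{-43}$. So $\PP[\mathcal B_u]\le d^{-40}$ for large $d$, and we take the assignment supplied by Lemma~\ref{lem:resample}. Resampling decisions ignore the default labels, so these remain independent with their original law.

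Clustering $k$ is defined as follows. If $B_1(u)$ contains nodes of color $k$, then $u$ takes the label $(y,s)$, where $y$ is the first coordinate in which those nodes agree and $s$ is their common sign there. Otherwise $u$ takes its default label. The clusterings have equal weights.

\xhdr{Part (b): variance}
Suppose for now that the experiment draws a uniform $\xi\in\{+,-\}^h$ and treats the clusters $(y,\xi_y)$. In clustering $x_i$, every label in $B_1(i)$ has the form $(y,\sigma_i(y))$. So $i$ is exposed to treatment when $(k,\xi)=(x_i,\sigma_i)$, and to control when $(k,\xi)=(x_i,-\sigma_i)$. Hence $f_i^{\bz}\le K2^h$.

For fixed $(k,\xi)$, the variable $f_i^{\bz}$ is a function of the values in $B_2(i)$. Consider permuting the colors, and reversing coordinate $y$ in all sign vectors and default labels. These operations preserve the original distributions, the events $\mathcal B_u$, and the exposure probabilities. They act transitively on the pairs $(k,\xi)$. By Lemma~\ref{lem:resample}(ii), $\E[f_i^{\bz}\mid k,\xi]$ is constant, and so it equals $1$. Lemma~\ref{lem:resample}(i) then gives
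\[
\E(\hat\tau-\tau)^2\le4K^24^hd^{40}/n\le d^C/n .
\]

\xhdr{Part (b): pairing by size}
It remains to make complete randomization pair $(y,+)$ with $(y,-)$. Let $\Gamma=n/(h(h+1))$. The number of nodes of each color has mean $n/K$ and variance at most $d^{40}n$. The number of nodes with default label $(y,s)$ has mean $y\Gamma$ and variance at most $n$. For large $d$ and $n\ge d^{50}$, Chebyshev's inequality and a union bound give the following with probability at least $1/2$: every color is used at most $2n/K$ times, and every default count is within $\Gamma/4$ of its mean.

On this event, in each clustering at most $2(d+1)n/K<\Gamma/4$ nodes depart from their default labels. So cluster $(y,s)$ has size strictly within $\Gamma/2$ of $y\Gamma$. All $2h$ clusters are then nonempty, and sorting by size pairs $(y,+)$ with $(y,-)$. Our scheme is the ensemble conditioned on this event. The conditioning at most doubles the mean squared error. \qed

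\end{document}
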